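# On the Price of Tractability in Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well $m$ results can be ranked from $n$ noisy preferences under the pairwise disagreement loss, assuming only that majority preferences contain no cycle. The minimax excess risk is of order $\sqrt{m/n}$. The empirical risk minimizer attains it but is NP-hard to compute. We give a polynomial-time algorithm with excess risk $O(\sqrt{m/n}\,\log\min\{m,n/m\})$ when pairs are sampled uniformly or from any unknown product distribution. We then prove a matching lower bound for polynomial estimators of degree up to $m^{0.99}$, a standard proxy for efficient computation. In this sense tractability costs exactly one logarithm. Under the stronger low-noise condition of Duchi, Mackey and Jordan it costs nothing: we show that their linear loss is minimax optimal.

---

A ranking algorithm receives preferences among a set of results and returns an order, which should disagree with future preferences as little as possible. Duchi et al. (2010) exposed a conflict between statistics and computation in this task. Minimizing the disagreement is NP-hard, and the usual convex surrogates are inconsistent even under a strong low-noise condition. They found a linear loss that is consistent under that condition, and they proposed convergence rates and non-decomposable losses as the next subjects to study.

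Their hardness argument depends on cycles in the population's preferences. If there are none, the best ranking is a topological order, and it is easy to find once every pairwise preference is known. But learning every preference takes at least of order $m^2$ comparisons, whereas of order $m$ comparisons already identify a good ranking. At the smaller sample size the empirical preferences are full of cycles, and the computational problem returns. So the question behind the conflict is a quantitative one. When population preferences are acyclic, how much accuracy must an efficient method give up?

Write $\Lambda=\log\min\{m,n/m\}$. For uniformly sampled pairs we obtain the following worst-case excess risks, up to constant factors.

| | Low noise | Acyclic |
|---|---|---|
| Unrestricted computation | $\sqrt{m/n}$ | $\sqrt{m/n}$ |
| Efficient computation | $\sqrt{m/n}$ | $\Lambda\sqrt{m/n}$ |

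The last entry is the main result. Its upper bound is a polynomial-time algorithm that needs no margin, no parametric model and no monotonicity in the strength of preferences. Its lower bound is a theorem about low-degree polynomials. It also covers a specified number of gradient steps on any pairwise surrogate, convex or not. We do not prove it for all polynomial-time algorithms, since that would prove $P\ne NP$.

Section 1 sets up the problem and establishes the three simpler entries of the table. Section 2 proves the lower bound. Section 3 gives the matching algorithm and compares the results with earlier work, and Section 4 concludes. Routine proofs are in Appendix A.

## 1. Rates for the Disagreement Loss

Fix a query with $m\ge2$ results. We observe $n$ i.i.d. preference graphs $G$ with edge penalties $a^G_{ij}\ge0$, scaled so that $\sum_{i\ne j}a^G_{ij}\le1$. A single comparison is a graph with one edge of weight one. Put
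$$a_{ij}=\mathbb E\,a^G_{ij},\qquad x_{ij}=a_{ij}-a_{ji},\qquad \mu_{ij}=a_{ij}+a_{ji},$$
with zeros on the diagonal. The *difference graph* has an edge $i\to j$ whenever $x_{ij}>0$. We call $\mu$ the *design*, and write $\mu(A)$ for the mass of a set $A$ of unordered pairs. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

A ranking $\sigma$ is a total order of the results. A score vector defines one once ties are broken by index. The risk of $\sigma$ is $\ell(\sigma)=\sum_{i\ne j}a_{ij}1_{(j\text{ precedes }i)}$. We measure it by
$$\Delta(\sigma)=\ell(\sigma)-\sum_{i<j}\min\{a_{ij},a_{ji}\}=\sum_{i\ne j}[x_{ij}]_+\,1_{(j\text{ precedes }i)}, \tag{1}$$
and we set $\Delta^*=\min_\sigma\Delta(\sigma)$. Note that $0\le\Delta\le1$.

**Definition 1.** *A distribution is* acyclic *if its difference graph has no directed cycle. It is* low-noise *(Duchi et al., 2010) if $x_{ik}\ge x_{ij}+x_{jk}$ whenever $x_{ij}>0$ and $x_{jk}>0$.*

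Low noise implies acyclicity, which is weak stochastic transitivity with ties allowed. A distribution is acyclic exactly when $\Delta^*=0$, and then $\Delta$ is the excess risk.

Let $b_i=\sum_jx_{ij}$, and let $\hat b_i$ be its sample version. The value-regularized linear loss is
$$\sum_{i\ne j}a^G_{ij}(\alpha_j-\alpha_i)+\nu\sum_i\alpha_i^2,\qquad \nu>0 .$$
Its empirical minimizer is $\hat b/(2\nu)$, so it ranks by $\hat b$. The next lemma turns its consistency into a rate.

**Lemma 2.** *If the distribution is low-noise and $\sigma$ sorts a vector $\hat b$ in decreasing order, then $\Delta(\sigma)\le4\|\hat b-b\|_1$.*

For everything else we may assume that each observation is a single edge or is empty. Indeed, replacing $G$ by the edge $i\to j$ with probability $a^G_{ij}$ leaves every $a_{ij}$ unchanged. In the *uniform design*, each observation compares a uniformly random one of the $N=\binom m2$ pairs.

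**Theorem 3.** *Let $n\ge m$.*

*(a) For every acyclic distribution, the empirical risk minimizer has $\mathbb E\Delta\le C\sqrt{m/n}$.*

*(b) For every low-noise distribution, the linear loss has $\mathbb E\Delta\le6\sqrt{m/n}$.*

*(c) Every estimator has $\mathbb E\Delta\ge\frac1{64}\sqrt{m/n}$ on some low-noise distribution with uniform design.*

Both results are proved in Appendix A; parts (a) and (c) use standard arguments. Thus the low-noise condition does not improve the minimax rate. We show next that its benefit is computational.

## 2. The Difficulty of the Minimax Rate

In this section the design is uniform. Observation $t$ consists of a pair $e_t=(i,j)$ with $i<j$ and an outcome $Y_t\in\{\pm1\}$, which equals $1$ if $i$ wins. Given the pair, $Y_t$ has mean $\eta_{ij}=Nx_{ij}$.

### 2.1. Low-degree rules

Encode a ranking by $f_{ij}=1$ if $i$ precedes $j$ and $f_{ij}=-1$ otherwise. Then Eq. (1) becomes
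$$\Delta(f)=\frac1{2N}\sum_{i<j}\big(|\eta_{ij}|-\eta_{ij}f_{ij}\big). \tag{2}$$
We use this formula for real arrays $f$ as well. The matrix $\eta$ will be drawn from a prior, and expectations include that draw.

**Definition 4.** *A* degree-$D$ rule *is an array $(f_{ij})_{i<j}$ of polynomials of degree at most $D$ in $Y_1,\dots,Y_n$ with $N^{-1}\sum_{i<j}\mathbb Ef_{ij}^2\le1$. The coefficients may depend arbitrarily on $e_1,\dots,e_n$ and on an independent random seed.*

Every ranking satisfies the normalization, but a rule need not be transitive or even bounded. This is the low-degree model of estimation of Schramm & Wein (2022). In planted problems of the present kind, degree $O(\log m)$ reproduces the thresholds of the best known polynomial-time methods, and failure at a polynomially large degree is taken as evidence of hardness (Sohn & Wein, 2025). That interpretation is a conjecture, and it is not valid for all distributions (Buhai et al., 2025). None of our proofs uses it.

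### 2.2. Preferences spread over many scales

We place the results on a line and give two results at distance $u$ a preference of strength about $\varepsilon/u$. Each dyadic range of distances then contributes about $\varepsilon$ to the risk, and these contributions add up. The Fourier coefficients of the odd kernel $\varepsilon/u$, however, remain of size $\varepsilon$, as in Hilbert's inequality. We will show that they limit what a low-degree rule can gain.

Fix $n\ge m$ and $1\le D\le m$, and set
$$\varepsilon=\frac1{10}\sqrt{\frac mn},\qquad K=\sqrt{\min\Big\{\frac nm,\frac mD\Big\}}.$$
We use the conjugate Poisson kernel
$$h(u)=\varepsilon\sum_{k\ge1}\Big(\frac K{K+1}\Big)^k\sin ku=\frac{\varepsilon\sin u}{\frac1{K(K+1)}+2-2\cos u}. \tag{3}$$
Its complex Fourier coefficients satisfy
$$\sup_k|\hat h_k|\le\varepsilon/2,\qquad\sum_{k\in\mathbb Z}|\hat h_k|=\varepsilon K. \tag{4}$$

The prior treats the results independently. With probability $1/2$, result $i$ is *inert*. Otherwise it receives a position $\theta_i\in[0,\pi]$, distributed as the sum of two independent uniform variables on $[0,\pi/2]$. We set $\eta_{ij}=h(\theta_j-\theta_i)$ if neither result is inert, and $\eta_{ij}=0$ otherwise.

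**Lemma 5.** *Every draw from the prior has $|\eta_{ij}|\le1/10$ and is acyclic. Moreover $\mathbb E|\eta_{12}|\ge\frac1{50}\,\varepsilon\log K$.*

The short calculation is in Appendix A. The next lemma shows that the factor $\log K$ is absent from all signed moments.

**Lemma 6.** *Let $F$ be a connected loopless multigraph on $v\ge2$ results, with $q$ arbitrarily oriented edges. Then*
$$\Big|\mathbb E\prod_{(i,j)\in F}\eta_{ij}\Big|\le\varepsilon^qK^{q-v+1}.$$

**Proof** Let $\psi$ be the characteristic function of a position. It is the square of the characteristic function of the uniform law on a quarter of the circle, so Parseval's identity gives $\sum_{k\in\mathbb Z}|\psi(k)|=4$.

The product vanishes unless none of the $v$ results is inert, an event of probability $2^{-v}$. On that event, expand each factor in its absolutely convergent Fourier series. The expectation becomes
$$2^{-v}\sum_{(k_e)\in\mathbb Z^q}\ \prod_e\hat h_{k_e}\prod_w\psi(\operatorname{div}_wk),$$
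where $\operatorname{div}_wk$ is the total frequency entering vertex $w$ minus the total leaving it.

Choose a rooted spanning tree, and fix the frequencies on the other $q-v+1$ edges. The divergences at the $v-1$ non-root vertices determine the tree frequencies, as one sees by removing leaves one at a time. Hence the sum of $\prod_w|\psi(\operatorname{div}_wk)|$ over the tree frequencies is at most $4^{v-1}$. Apply the first bound of Eq. (4) to the tree edges and the second to the rest. The result is at most
$$2^{-v}4^{v-1}(\varepsilon/2)^{v-1}(\varepsilon K)^{q-v+1}\le\varepsilon^qK^{q-v+1}.\qquad\square$$

### 2.3. The logarithmic lower bound

Condition on the pairs $e_1,\dots,e_n$. For $S\subseteq[n]$ write $Y^S=\prod_{t\in S}Y_t$ and $\eta^S=\prod_{t\in S}\eta_{e_t}$. Let $V(S)$ consist of $1$, $2$ and the endpoints of the edges $(e_t)_{t\in S}$. Call $S$ *rooted* if these edges, together with an extra edge $(1,2)$, form a connected multigraph on $V(S)$. Put $c_S=\mathbb E[\eta_{12}\eta^S]$.

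The following argument uses the dual certificate method of Sohn & Wein (2025). The inert results make the certificate explicit.

**Lemma 7.** *Conditionally on the pairs, there is a random variable $U$ such that $\mathbb E[\eta_{12}f]=\mathbb E[Uf]$ for every polynomial $f(Y)$ of degree at most $D$, and*
$$\mathbb EU^2=\sum_{S\text{ rooted},\,|S|\le D}2^{|V(S)|}c_S^2 .$$

**Proof** Let $J_S$ equal $2^{|V(S)|}$ if all results in $V(S)$ are inert, and $0$ otherwise. Then $\mathbb EJ_S=1$ and $\mathbb EJ_S^2=2^{|V(S)|}$. Define
$$U=\sum_{S\text{ rooted},\,|S|\le D}c_SJ_SY^S .$$

It suffices to check the identity for $f=Y^R$ with $|R|\le D$. The outcomes are independent given the draw from the prior, so $\mathbb E[J_SY^SY^R]=\mathbb E[J_S\eta^{S\triangle R}]$. When $J_S\ne0$, every edge touching $V(S)$ has $\eta=0$. The expectation therefore vanishes unless $S\subseteq R$ and no edge of $R\setminus S$ touches $V(S)$.

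Exactly one rooted set has these two properties. It is the set $R_0$ of edges of $R$ in the component of the extra edge $(1,2)$. The variable $\eta^{R\setminus R_0}$ depends only on results outside $V(R_0)$, so
$$\mathbb E[UY^R]=c_{R_0}\,\mathbb E\eta^{R\setminus R_0}=\mathbb E[\eta_{12}\eta^R]=\mathbb E[\eta_{12}Y^R].$$

Finally, $J_SJ_{S'}\eta^{S\triangle S'}=0$ whenever $S\ne S'$. The terms of $U$ are thus orthogonal, which gives its second moment. □

We can now prove the main negative result.

**Theorem 8.** *Let $n\ge m$ and $1\le D\le m$. Under the prior above, which is supported on acyclic distributions with uniform design, every degree-$D$ rule satisfies*
$$\mathbb E\Delta(f)\ \ge\ \tfrac12\big(\mathbb E|\eta_{12}|-7\varepsilon\big)\ \ge\ c\sqrt{\frac mn}\,\Big(\log\min\Big\{\frac nm,\frac mD\Big\}-C\Big).$$

**Proof** We average the second moment in Lemma 7 over the pairs. A rooted set with $|V(S)|=k+2$ has $|S|=k+z$ for some $z\ge0$. By Lemma 6, applied with the extra edge included, $|c_S|\le\varepsilon^{k+z+1}K^z$.

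Every such set can be produced by the following choices.

- Choose the $k$ results other than $1$ and $2$, in at most $m^k/k!$ ways.
- Choose a spanning tree that contains the extra edge. By Cayley's formula there are at most $(k+2)^k$.
- Assign distinct observations to the other $k$ tree edges, in at most $n^k$ ways. They fall on those edges with probability $N^{-k}$.
- Choose $z$ further observations, in at most $n^z/z!$ ways. Each falls inside $V(S)$ with probability $\binom{k+2}2/N$.

Since $N\ge m^2/4$ and $(k+2)^k/k!\le e^{k+2}$, the expected number of these sets is at most
$$e^2\Big(\frac{4en}m\Big)^k\frac1{z!}\Big(\frac{2(k+2)^2n}{m^2}\Big)^z .$$
Multiply by $2^{k+2}\varepsilon^{2(k+z+1)}K^{2z}$, sum over $z$, and use $n\varepsilon^2=m/100$. This gives
$$\mathbb EU^2\le4e^2\varepsilon^2\sum_{0\le k\le D}\Big(\frac{8e}{100}\Big)^k\exp\Big(\frac{(k+2)^2K^2}{50m}\Big).$$
Because $k+2\le3D$ and $K^2\le m/D$, the exponent is at most $0.06(k+2)$. The sum is then bounded by a geometric series of total less than $1.5$. Hence $\mathbb EU^2\le49\varepsilon^2$.

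By Cauchy–Schwarz and symmetry, every pair satisfies
$$\mathbb E[\eta_{ij}f_{ij}]\le7\varepsilon\,(\mathbb Ef_{ij}^2)^{1/2}. \tag{5}$$
Averaging over pairs in Eq. (2) proves the first inequality, and Lemma 5 gives the second. □

For $D=m^{0.99}$ the logarithm in the theorem is at least $\Lambda/100$. The failure is also nearly complete. A uniformly random ranking has excess risk $\frac12\mathbb E|\eta_{12}|$, and a degree-$D$ rule removes only an $O(1/\Lambda)$ fraction of it. On the same data, the empirical risk minimizer removes all but an $O(1/\Lambda)$ fraction.

### 2.4. Gradient methods on pairwise surrogates

Call a ranking algorithm *$r$-local* if the order it gives to $i$ and $j$ uses only the outcomes of comparisons on walks of at most $r$ edges from $i$ or $j$. It may also use the whole list of compared pairs and a random seed.

For example, consider any objective with one term for each comparison and one regularizer for each score. Run $r$ gradient steps, with initialization and step sizes chosen independently of the outcomes, and sort the scores. This algorithm is $r$-local whether or not the objective is convex. So is sorting scores computed by $r$ rounds of belief propagation.

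**Corollary 9.** *Let $n\ge m\ge64$ and $r\ge1$, with $(2n/m)^r\le\sqrt m$. On some acyclic distribution with uniform design, any given $r$-local algorithm has*
$$\mathbb E\Delta\ge c\sqrt{m/n}\,\big(\log(n/m)-C\big).$$

**Proof** Use the prior with $D=8\sqrt m$, for which $K^2\ge n/(4m)$. The expected number of walks from a given result through $k$ distinct comparisons is at most $(2n/m)^k$. So the decision $f_{ij}$ has access to at most $4\sqrt m$ outcomes in expectation.

Let $E$ be the event that it has access to at most $D$ outcomes. This event depends only on the pairs and has probability at least $1/2$. Any function of at most $D$ signs is a polynomial of degree at most $D$, so Eq. (5) applies to $f_{ij}1_E$. Therefore $\mathbb E[\eta_{ij}f_{ij}]\le7\varepsilon+\frac12\mathbb E|\eta_{ij}|$. Eq. (2) and Lemma 5 give the bound on average over the prior, and hence for some draw. □

## 3. Attaining the Logarithmic Rate

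A natural approach is to relax rankings to a convex set, minimize the empirical loss, and round the solution. The relaxation loses one logarithm, and the known rounding methods lose at least one more. To match Theorem 8, rounding must cost only a constant factor.

We achieve this by rounding a little at a time. Each round settles most of the remaining pairs, and the relaxation is then solved again on the unsettled pairs with fresh data. The statistical error falls geometrically from round to round, while the rounding factor grows only polynomially.

### 3.1. A non-decomposable linear loss

The max-norm $\gamma_2(M)$ of a matrix is the least value of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. It is a norm, and its balls are described by semidefinite constraints.

**Definition 10.** *A* fractional ranking *is a nonnegative array $d$ with*
$$d_{ii}=0,\qquad d_{ij}+d_{ji}=1\ \ (i\ne j),\qquad d_{ik}\le d_{ij}+d_{jk}.$$
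*For an integer $L\ge1$, let $\mathcal F_L$ be the set of fractional rankings with $\gamma_2(d^\top-d)\le L$.*

A ranking corresponds to $d_{ij}=1_{(j\text{ precedes }i)}$. For a set $A$ of unordered pairs, define
$$\varphi_A(d,G)=\sum_{(i,j):\{i,j\}\in A}a^G_{ij}d_{ij},\qquad\Delta_A(d)=\sum_{(i,j):\{i,j\}\in A}[x_{ij}]_+d_{ij}.$$
Our surrogate is $\varphi_A$ restricted to $\mathcal F_L$. It is linear, and its constraints couple all the edges.

Within its affine hull, the bounded convex set $\mathcal F_L$ contains a ball of inverse-polynomial radius around the point with all off-diagonal entries $1/2$. The ellipsoid method therefore finds, in polynomial time, a feasible point whose empirical loss is within $n^{-2}$ of the minimum. That error is absorbed by the constants below, and we omit it. We also count draws from continuous distributions as elementary operations.

**Lemma 11.** *There is a set $I$ of at most $2^{-L}m^2$ pairs, empty if $2^L\ge m$, with the following property. For any fixed $A$, a minimizer $\hat d\in\mathcal F_L$ of the average of $\varphi_A$ over $n'$ observations satisfies*
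$$\mathbb E\Delta_A(\hat d)\le\Delta^*+\mu(I)+7L\sqrt{m\,\mu(A)/n'} .$$

The proof, in Appendix A, uses Grothendieck's inequality. The factor $\sqrt{\mu(A)}$ is what makes later rounds cheap.

### 3.2. Partial rounding

Call a pair of distinct results *confident* for $d$ if $\min\{d_{ij},d_{ji}\}\le1/8$. A pair that is not confident can be ordered arbitrarily, because $d$ already pays an eighth of the largest possible cost on it. Only the confident pairs need to be separated. The next lemma separates most of them, at a cost that does not depend on $m$.

**Lemma 12.** *Given a fractional ranking $d$ and $\rho\in(0,1/4]$, one can sample in polynomial time a partition of the results into ordered blocks such that*

*(a) always, at most $\rho m^2$ confident pairs lie inside blocks;*

*(b) for all $i\ne j$, the block of $j$ strictly precedes the block of $i$ with probability at most $C\log^2(1/\rho)\,d_{ij}$.*

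**Proof** We describe a recursive procedure on a set $B$, initially the set of all results. If $|B|\le\rho m+1$, then $B$ becomes a block. Otherwise the procedure takes two steps.

*Step 1: a threshold cut.* For $v\in B$ define the balls
$$\mathrm{Out}(v,y)=\{u\in B:d_{vu}\le y\},\qquad \mathrm{In}(v,y)=\{u\in B:d_{uv}\le y\}.$$
For $y<1/2$ they intersect only in $v$, so their sizes sum to at most $|B|+1$. Let $r(v)$ be the least $y$ with $|\mathrm{Out}(v,y)|>(|B|+1)/2$. The triangle inequality gives $r(i)\le d_{ij}+r(j)$.

Draw $\tau$ uniformly from $(1/4,1/2)$, and place $B^-=\{v:r(v)\le\tau\}$ before $B^+=B\setminus B^-$. This puts $j$ ahead of $i$ only if $r(j)\le\tau<r(i)$, which has probability at most $4d_{ij}$. By construction,
$$|\mathrm{Out}(v,\tfrac14)|\le\tfrac{|B|+1}2\ \text{ for }v\in B^+,\qquad|\mathrm{In}(v,\tfrac14)|\le\tfrac{|B|+1}2\ \text{ for }v\in B^-. \tag{6}$$

*Step 2: removing heavy balls.* Let $\beta=8\log(1+1/\rho)$. Let $\xi$ have density $g(y)\propto e^{-\beta y}$ on $[0,1/8]$. Direct integration shows that on this interval
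$$g(y)=\beta\big(\mathrm P(\xi\ge y)+\rho\big). \tag{7}$$

Start with $R=B^+$. While some $v\in R$ has $|R\cap\mathrm{Out}(v,1/8)|>\rho m$, draw a fresh $\xi$, remove $S=R\cap\mathrm{Out}(v,1/8+\xi)$ from $R$, and place $S$ immediately after what remains of $R$. There are at most $1/\rho$ removals. The final $R$ becomes a block, and the procedure is called recursively on each removed set.

Treat $B^-$ in the same way, but use in-balls and place each removed set immediately before what remains.

*Proof of (a).* In a block of size at most $\rho m+1$, each result has at most $\rho m$ partners. In a final remainder of $B^+$, each $v$ has at most $\rho m$ partners $u$ with $d_{vu}\le1/8$. In a final remainder of $B^-$ the same holds with $d_{uv}$. So a block of size $k$ contains at most $k\rho m$ confident pairs, and (a) follows.

*Proof of (b).* Step 2 on $B^+$ puts $j$ ahead of $i$ only if, at some removal with $i,j\in R$, the ball takes $i$ and leaves $j$. Condition on the history up to such a removal. Let $v$ be its center and $y=[d_{vi}-1/8]_+$. If $y>1/8$, then $i$ cannot be taken. Otherwise, since $d_{vj}\le d_{vi}+d_{ij}$, the event requires $y\le\xi<y+d_{ij}$. The density $g$ is decreasing, so by Eq. (7) the conditional probability is at most
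$$d_{ij}\,g(y)=\beta d_{ij}\big(\mathrm P(i\text{ is taken}\mid\text{history})+\rho\big).$$
Result $i$ is taken at most once, and there are at most $1/\rho$ removals. Summing and taking expectations gives the bound $2\beta d_{ij}$. The argument for $B^-$ is symmetric, using $d_{iv}\le d_{ij}+d_{jv}$.

Thus one call puts $j$ ahead of $i$ with probability at most $(4+2\beta)d_{ij}$. By Eq. (6), every removed set has $|S|-1\le(|B|-1)/2$. Sets are therefore split on at most $\lceil\log_2(1/\rho)\rceil$ levels of the recursion. At each level at most one call contains both $i$ and $j$, which proves (b).

The calls on one level involve disjoint sets, and the halving also limits the depth to $O(\log m)$. The running time is therefore polynomial. □

### 3.3. The algorithm

Assume $n\ge2m$. The basic procedure has an integer parameter $s\ge1$, which will later be chosen from the data. Set
$$T=\lceil\log_2\min\{m,n/m\}\rceil,\qquad L=\min\{\lceil\log_2m\rceil,\ 2s+4T\}.$$
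Let $A_1$ contain all pairs. For $t=1,\dots,T$:

1. Minimize $\varphi_{A_t}$ over $\mathcal F_L$ on $n_t=\lfloor2^{-t}n\rfloor$ fresh observations, obtaining $d^t$.
2. Apply Lemma 12 to $d^t$ with $\rho_t=4^{-s-2t}$, obtaining an ordered partition $\Pi_t$ of all the results.
3. Let $A_{t+1}$ consist of the pairs in $A_t$ that are confident for $d^t$ and lie inside a block of $\Pi_t$.

The output $\sigma_s$ sorts the results lexicographically by their blocks in $\Pi_1,\dots,\Pi_T$, with remaining ties broken by index.

**Lemma 13.** *If $m^2\sum_{i<j}\mu_{ij}^2\le4^s$, then*
$$\mathbb E\Delta(\sigma_s)\le Cs^2\big(L\sqrt{m/n}+T^3\Delta^*\big).$$

**Proof** By Cauchy–Schwarz, any set of at most $\rho m^2$ pairs has mass at most $2^s\sqrt\rho$. Lemma 12(a) therefore gives
$$\mu(A_t)\le4^{1-t}\qquad(1\le t\le T+1). \tag{8}$$

We first bound two remainder terms. Let $\omega=0$ if $2^T\ge m$, and $\omega=4^{-T}$ otherwise. In the first case $\rho_Tm^2<1$ and $2^L\ge m$, so both $A_{T+1}$ and the set $I$ of Lemma 11 are empty. In the second case $I$ is either empty or has at most $\rho_Tm^2$ pairs, and also $2^T\ge n/m$. In both cases,
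$$\mu(A_{T+1})\le\omega,\qquad\mu(I)\le\omega,\qquad T^3\omega\le Cm/n. \tag{9}$$

Now suppose that $x_{ij}>0$ but $\sigma_s$ puts $j$ ahead of $i$. Either $\{i,j\}\in A_{T+1}$, or $\{i,j\}\in A_t\setminus A_{t+1}$ for some $t$. In the latter case no partition before $\Pi_t$ separates the pair. If $\Pi_t$ separates it, then $\Pi_t$ must put $j$ first. If $\Pi_t$ does not, then the pair is not confident, so $8d^t_{ij}>1$. Condition on $A_t$ and $d^t$, apply Lemma 12(b), and sum over pairs and rounds:
$$\mathbb E\Delta(\sigma_s)\le\omega+C\sum_{t=1}^T(s+t)^2\,\mathbb E\Delta_{A_t}(d^t). \tag{10}$$

The observations of round $t$ are independent of $A_t$. Also $2^T\le n$, so $n_t\ge2^{-t-1}n$. Lemma 11 and Eq. (8) give
$$\mathbb E\Delta_{A_t}(d^t)\le\Delta^*+\omega+20L\,2^{-t/2}\sqrt{m/n}.$$
Substitute this in Eq. (10). Since $(s+t)^2\le4s^2t^2$ and $\sum_tt^22^{-t/2}<\infty$, Eq. (9) completes the proof. □

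For the uniform design we can take $s=1$, and Lemma 13 already matches Theorem 8. In practice some results are compared far more often than others. Put $\pi_i=\sum_j\mu_{ij}$ and
$$\kappa=\sum_{i<j:\ \mu_{ij}>0}\frac{\mu_{ij}^2}{\pi_i\pi_j}.$$
This quantity measures the dependence between the two members of a compared pair. If $\mu_{ij}\propto w_iw_j$ for a probability vector $w$, then
$$\kappa=\sum_{i<j}\frac{w_iw_j}{(1-w_i)(1-w_j)}\le4 .$$
Indeed, all weights except the largest are at most $1/2$, so the pairs containing the heaviest result contribute at most $2$, as do the remaining pairs.

**Theorem 14.** *There is a randomized algorithm, running in time polynomial in $m$ and $n$ and given no information about the distribution, whose output $\hat\sigma$ satisfies*
$$\mathbb E\Delta(\hat\sigma)\le C\log^3(2+\kappa)\,\Big(\Lambda\sqrt{m/n}+\Lambda^3\Delta^*\Big)$$
*for every distribution and all $n\ge2m$. In particular, for acyclic distributions with a uniform or product design,*
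$$\mathbb E\Delta(\hat\sigma)\le C\sqrt{\frac mn}\,\log\min\Big\{m,\frac nm\Big\}.$$
*For acyclic distributions with an arbitrary design, $\mathbb E\Delta(\hat\sigma)\le C\sqrt{m/n}\,\log^3m$.*

**Proof** Since $\Delta\le1$, we may assume $n\ge16m$. We first flatten the design by making copies of frequent results.

From each of the first $m$ observations pick a uniformly random endpoint, or nothing if the observation is empty. Let $k_i-1$ be the number of times $i$ is picked. These counts are multinomial with cell probabilities $\pi_i/2$. Absorbing the factors $k_i$ and $k_j$ into the factorials of the multinomial formula gives
$$\mathbb E\frac1{k_ik_j}\le\frac4{(m+1)(m+2)\pi_i\pi_j}\qquad(i\ne j).$$

Replace result $i$ by $k_i$ copies, for a total of $m'\le2m$. Replace each later observation $i\to j$ by an edge between independent uniformly random copies of $i$ and $j$. Given the counts, this is an i.i.d. sample for a new ranking problem. Between copies of $i$ and $j$, its design is $\mu'=\mu_{ij}/(k_ik_j)$ and its difference is $x_{ij}/(k_ik_j)$.

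Keeping copies adjacent shows that the new problem has optimal value at most $\Delta^*$. Conversely, any ranking of the copies yields a ranking of the results with the same expected value of $\Delta$: represent each result by one independent uniformly random copy.

The quantity $\kappa'=(m')^2\sum_{u<v}(\mu'_{uv})^2$ satisfies
$$\mathbb E\kappa'\le4m^2\sum_{i<j}\mu_{ij}^2\,\mathbb E\frac1{k_ik_j}\le16\kappa .$$
Let $s_0$ be the least positive integer with $4^{s_0}\ge\kappa'$. Then $s_0\le\lceil\log_2m'\rceil$. Since $y\mapsto\log^3(8+y)$ is concave on $[0,\infty)$, we also have $\mathbb Es_0^3\le C\log^3(2+\kappa)$.

Run the basic procedure on the new problem, with $\lfloor n/3\rfloor$ observations, for every $s\le\lceil\log_2m'\rceil$. Select the output with the smallest empirical risk on another $\lfloor n/3\rfloor$ observations, and convert it to a ranking of the results. By Hoeffding's inequality, selection adds at most $C\sqrt{m/n}$ to the expected risk of $\sigma_{s_0}$.

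For the run with $s=s_0$ we have $T\le C\Lambda$ and $L\le Cs_0\Lambda$. Lemma 13 then gives the first claim, and the second is a special case. The last claim follows by using $s_0,L\le C\log m$ instead. □

The bound extends to query-indexed data. Suppose there are $Q$ queries with probabilities $p_q$, each acyclic and with bounded $\kappa$, and apply the algorithm to each query separately. The number $n_q$ of observations of query $q$ satisfies $\mathbb E(n_q+1)^{-1}\le1/(np_q)$. The total excess risk is therefore at most
$$C\log m\sum_qp_q\sqrt{m/(np_q)}\le C\sqrt{mQ/n}\,\log m .$$

### 3.4. Relationship to prior work

Calauzènes et al. (2012) showed that no convex score-based surrogate is consistent for the disagreement loss on all distributions. Ramaswamy & Agarwal (2016) showed that consistency on all distributions requires a convex surrogate of quadratic dimension. For acyclic distributions, Ramaswamy et al. (2013) gave a consistent least-squares surrogate with an efficient decoder. It estimates each of the $\binom m2$ preferences separately. Our surrogate also has quadratic dimension, but for any fixed accuracy and bounded $\kappa$ it needs only $O(m)$ observations. Duchi et al. (2013) obtain consistency in a different way, by aggregating a growing number of judgments for each query.

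Work on efficient ranking from sparse comparisons has generally assumed more than acyclicity. Examples are strong stochastic transitivity (Shah et al., 2017), a fixed margin on every pair (Mao et al., 2018; see also Graf et al., 2024), and semi-random edge flips (Makarychev et al., 2013). Zhang & Chen (2025) analyze the empirical risk minimizer under weak transitivity and compute it heuristically. Additive approximation schemes (Frieze & Kannan, 1999) need no assumptions, but their running time is exponential in the inverse accuracy.

The closest algorithmic result is that of Hazan et al. (2012). They efficiently predict comparisons almost as well as the best ranking, with average regret $O(\sqrt{m\log^3m/n})$, but their predictions need not form a ranking. The estimate in Lemma 11 is a localized form of the max-norm bound of Srebro & Shraibman (2005). Combining such a bound with the rounding of Seymour (1995) multiplies two logarithmic losses. The point of Theorem 14 is that for bounded $\kappa$ the second loss can be removed, and the point of Theorem 8 is that the first cannot be removed at low degree.

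Lemma 12 builds on ball growing with exponential radii (Bartal, 1996) and on its directed version (Bernstein et al., 2022). Alternating a semidefinite program with the removal of heavy balls goes back to Makarychev et al. (2012), for undirected partitioning. Mao et al. (2018) also use fresh samples on a shrinking set of unresolved pairs.

The deterministic fact behind Section 2 is due to Charikar et al. (2007): the advantage of the best ordering can exceed that of every directed cut by a logarithmic factor. Theorem 8 obtains a statistical separation of the same size, on acyclic instances and against all low-degree rules. The instances resemble block models with many communities below the Kesten–Stigum threshold (Decelle et al., 2011). We know of no earlier result that identifies this gap for ranking.

## 4. Discussion

Under acyclicity and uniform sampling, exhaustive search reaches excess risk $\delta$ with of order $m/\delta^2$ comparisons. Our algorithm needs more by a factor of order $\log^2\min\{m,1/\delta\}$, and Theorem 8 shows that low-degree rules need this factor too. The conflict between accuracy and tractability therefore survives the removal of cycles from the population, but it is only logarithmic. The low-noise condition removes it altogether.

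Three questions remain. For designs with large $\kappa$, our upper bound has the factor $\log^3m$, and we do not know whether one logarithm suffices. It would also be valuable to derive the lower bound by reduction from a standard average-case assumption. Finally, we have not tried to optimize constants or running time, and a version of the algorithm that avoids semidefinite programming would be more useful in practice.

## A. Auxiliary Proofs

**Proof of Lemma 2** Suppose $x_{ik}>0$. Refining the case analysis in Lemma 14 of Duchi et al. (2010), we claim that every $j$ satisfies
$$x_{ij}-x_{kj}\ge\min\{x_{ik},[x_{ij}]_+\}. \tag{11}$$
If $x_{kj}>0$, low noise on the path $i\to k\to j$ shows that the left side is at least $x_{ik}$. If $x_{ji}>0$, the path $j\to i\to k$ gives the same bound. Otherwise $x_{kj}\le0\le x_{ij}$, and the left side is at least $x_{ij}$.

Fix $i$ and $y\ge0$, and let $S=\{k:x_{ik}>0,\ b_i-b_k\le y\}$. If $S$ is nonempty, choose $k\in S$ maximizing $x_{ik}$. Summing Eq. (11) over $j$ gives
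$$y\ge b_i-b_k\ge\sum_{j\in S}x_{ij}.$$
So the edges leaving $i$ along which $b$ drops by at most $y$ have total weight at most $y$. Reversing all edges preserves low noise, so the same holds for the edges entering $i$.

Let $\zeta=\hat b-b$. Any edge $i\to k$ that $\sigma$ misorders has $b_i-b_k\le2\max\{|\zeta_i|,|\zeta_k|\}$. Charge it to an endpoint attaining this maximum. Each result $i$ is charged at most $2|\zeta_i|$ for outgoing edges and $2|\zeta_i|$ for incoming edges. □

**Proof of Theorem 3** (a) View a ranking as the set of directed edges that it misorders. Any $m$ edges contain a cycle of the underlying undirected multigraph, and no ranking orients that cycle cyclically. The class therefore has VC dimension at most $m-1$. For a class of VC dimension $V$, the expected uniform deviation of empirical from true probabilities is at most $C\sqrt{V/n}$ (Boucheron et al., 2005, Section 3). The claim follows.

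(b) The contribution of one graph to $n\hat b_i$ has absolute value at most $\sum_j(a^G_{ij}+a^G_{ji})\le1$, so its second moment is at most $\pi_i=\sum_j\mu_{ij}$. Since $\sum_i\pi_i\le2$,
$$\mathbb E\|\hat b-b\|_1\le\sum_i\sqrt{\pi_i/n}\le\sqrt{2m/n}.$$
Now apply Lemma 2.

(c) Draw $z$ uniformly from $\{0,1\}^m$. Let $i$ beat $j$ with probability $(1+\delta(z_i-z_j))/2$, where $\delta=\frac18\sqrt{m/n}$. The difference graph has no path of two edges, so it is low-noise.

Fix $i$, $j$ and the other coordinates of $z$, and compare the cases $(z_i,z_j)=(1,0)$ and $(0,1)$. An observation involves $i$ or $j$ with probability at most $4/m$. When it does, the divergence between its two outcome laws is at most $(2\delta)^2/(1-\delta^2)\le16\delta^2/3$. The Kullback–Leibler divergence between the two samples is thus at most $1/3$.

By Pinsker's inequality, any estimator misorders the pair with probability at least $1/4$ given $z_i\ne z_j$. That event has probability $1/2$, and the error costs $\delta/N$. Summing over pairs gives $\mathbb E\Delta\ge\delta/8$. □

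**Proof of Lemma 5** Eq. (4) gives $|h|\le\varepsilon K\le1/10$. By Eq. (3), $h$ is odd and is nonnegative on $[0,\pi]$. Every edge of the difference graph therefore points toward a larger position, so there is no cycle.

For $1/K\le u\le1$ we have $\sin u\ge0.8u$, and the denominator in Eq. (3) is at most $2u^2$. Hence $h(u)\ge0.4\,\varepsilon/u$.

With probability $1/4$ neither of the results $1$ and $2$ is inert. Then $\theta_2-\theta_1$ is a sum of four independent uniform variables on $[-\pi/4,\pi/4]$. Its density is even, is nonincreasing in $|u|$, and equals $1/(3\pi)>1/10$ at $\pi/2$. Consequently
$$\mathbb E|\eta_{12}|\ge\frac14\cdot\frac2{10}\int_{1/K}^1\frac{0.4\,\varepsilon}u\,du=\frac{\varepsilon\log K}{50}.\qquad\square$$

**Proof of Lemma 11** Cut a ranking that attains $\Delta^*$ into $2^L$ consecutive intervals, possibly empty, of size at most $\lceil m/2^L\rceil$. Let $I$ be the set of pairs inside intervals. It has the stated size.

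Let $d^*$ be the average of this ranking and the one obtained by reversing every interval. Then $d^*$ is a fractional ranking, and $\Delta_A(d^*)\le\Delta^*+\mu(I)$.

To see that $d^*\in\mathcal F_L$, label the intervals in order by binary strings of length $L$. Write $M^*=(d^*)^\top-d^*$ as $\sum_{l=1}^LM^l$, where $M^l$ keeps the entries whose two labels first differ in bit $l$. Let $v_j$ be the basis vector indexed by the first $l$ bits of the label of $j$. Let $u_i$ be the basis vector indexed by the first $l$ bits of the label of $i$ with bit $l$ flipped, taken with sign $+$ if that bit was $0$ and sign $-$ otherwise. Then $M^l_{ij}=\langle u_i,v_j\rangle$. So $\gamma_2(M^l)\le1$ and $\gamma_2(M^*)\le L$.

Let $X$ be the matrix of empirical edge frequencies minus their means $a_{ij}$, with entries outside $A$ set to zero. Put $\hat M=\hat d^\top-\hat d$. The expected surrogate differs from $\Delta_A$ by a constant, and $\hat d-d^*=(M^*-\hat M)/2$. Empirical optimality therefore gives
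$$\Delta_A(\hat d)-\Delta_A(d^*)\le\tfrac12\langle X,\hat M-M^*\rangle .$$

Grothendieck's inequality (see Pisier, 2012) states that $|\langle X,M\rangle|\le K_G\,\gamma_2(M)\,\|X\|_{\infty\to1}$, where $K_G<2$ and $\|X\|_{\infty\to1}=\max_{y,z\in\{\pm1\}^m}y^\top Xz$. The last display is thus at most $2L\|X\|_{\infty\to1}$.

This norm is the supremum of an empirical process over $4^m$ functions, each bounded by one and zero outside $A$. Let $n_A$ be the number of observations that fall in $A$. Symmetrization and the maximal inequality for finitely many Rademacher sums (Boucheron et al., 2005, Section 3) give
$$\mathbb E\|X\|_{\infty\to1}\le\frac2{n'}\,\mathbb E\sqrt{2n_A\log4^m}\le3.5\sqrt{m\,\mu(A)/n'} .$$
Combining the bounds proves the lemma. □
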